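# Dynamic Learning and Assortment Decisions with an Incomplete List of Customer Types

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study dynamic assortment selection under a non-parametric choice model when the firm's list of customer types is incomplete. The firm has $n$ products and observes only purchases. An unknown number $C$ of its $T$ customers belong to unlisted types. General results on misspecified linear bandits multiply $C$ by the square root of the dimension. We show that this amplification disappears when all customers, listed or not, choose according to rankings. Without a capacity constraint, one policy has regret at most $C+\tilde O(n(dT)^{2/3})$ for every $C$, where $d$ is at most the number of listed types. This holds even if each type is chosen adversarially before the assortment is drawn. With capacity $K$, the bound is $5C+\tilde O((nKdT)^{2/3})$. For i.i.d. rank-based arrivals and no capacity constraint, no list is needed if the type frequencies satisfy a known power-law tail bound with any positive exponent. Among bounds of the form $O(C)$ plus a sublinear term polynomial in the instance size, the exponent $2/3$ is optimal, and no exponent below one is possible if unlisted customers may follow decision trees. Our policies enumerate assortments, so the guarantees are statistical rather than computational.

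**Key words:** Non-parametric choice model; Assortment selection; Dynamic learning; Model misspecification; Exponential weights.

## 1 Introduction

### 1.1 Background and Motivation

A non-parametric choice model describes a market as a population of customer types, each with a deterministic purchase rule. Li et al. (n.d.) bring these models into online learning. Their firm holds a complete list of types and learns the arrival probabilities from transactions. Their LPUCB policy has regret $O(\sqrt{\kappa KT\log\kappa T})$, where $\kappa$ counts the *index sets*, the groups of types that buy a given product from a given assortment. The underlying mechanism is cross-learning. The list implies linear relations among purchase probabilities, so a few assortments carry information about exponentially many others.

These relations are only as reliable as the list. A list obtained from a survey or a market discovery procedure omits almost all possible rankings. An unlisted customer can violate the relations, and extrapolation magnifies the violation. With $m$ listed types, the problem is a corrupted linear bandit of dimension at most $m$. The best general bounds then contain a term of order $\sqrt m\,C$, which is unavoidable for linear bandits (Lattimore et al. 2020, Liu et al. 2024). With ten thousand listed types, one percent of unlisted customers makes that guarantee vacuous.

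We ask whether non-parametric assortment learning really is this fragile. The answer depends on whether the unlisted customers are rational, in the sense of choosing according to a ranking.

### 1.2 Contributions

**1. Learning from an incomplete list without amplification.** Suppose all customers are rank-based and there is no capacity constraint. Our policy earns, up to $\tilde O(n(dT)^{2/3})$, as much as the best fixed assortment earns from the listed customers (Theorem 1). Each unlisted customer therefore costs at most one sale. The policy need not know how many there are, and they may form a majority. Under a capacity constraint that binds in every period, the cost is at most five sales (Theorem 2).

**2. Learning without a list.** Suppose arrivals are i.i.d. and rank-based, and there is no capacity constraint. If some unknown $m$ types carry all but a fraction of order $\delta^2/(n\log n)$ of the market, then $\mathrm{poly}(n,m,1/\delta)$ customers suffice to predict every assortment to accuracy $\delta$ (Theorem 3). The tolerated fraction does not shrink with $m$. Consequently, any known power-law tail bound gives sublinear regret with polynomial dependence on $n$ (Corollary 1).

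**3. Limits of robustness.** If the listed types are rank-based but a small fraction of customers follow unlisted decision trees, regret can stay linear over a horizon exponential in a power of the instance size (Theorem 4). If all customers are rank-based, a constant cost per unlisted customer and polynomial dependence on the instance size together force the exponent $2/3$ (Theorem 5).

### 1.3 Organization of the Paper

Section 2 discusses related work and Section 3 states the model. Section 4 treats incomplete lists, Section 5 removes the list, and Section 6 gives the lower bounds. Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

### 2.1 Non-parametric Choice Models and Assortment Optimization

Farias et al. (2013) model demand as a sparse distribution over rankings, and van Ryzin and Vulcano (2015) generate the rankings from data. Chen and Mišić (2022) replace rankings with decision trees, which can express any choice behavior. Even with known probabilities, rank-based assortment optimization is hard to approximate (Aouad et al. 2018).

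When the rankings are unknown, Susan et al. (2024) study active learning of the frequent ones. Chierichetti et al. (2024) show that assortments of size $O(\sqrt n)$ determine any distribution over rankings to constant prediction error. Their learning algorithm uses superpolynomially many observations.

Besides Li et al. (n.d.), the closest work is Chen et al. (2024). They add a fraction $\varepsilon$ of arbitrary outliers to a multinomial logit model and obtain regret $\tilde O(\varepsilon K^2T+\sqrt{KnT})$ for small known $\varepsilon$. That model has one parameter per product. Theorem 4 shows that for a general list of types, arbitrary outliers cannot be handled at constant cost each.

### 2.2 Methodology

Du et al. (2020) and Lattimore et al. (2020) identify the square-root amplification of misspecification. For adversarial linear bandits of dimension $m$, Liu et al. (2024) obtain the tight bound $\tilde O(m\sqrt T+\sqrt m\,C)$ for a known level $C$ of action-independent corruption. Di and Gu (2026) study action-dependent corruption. We avoid the amplification by using information that a generic bandit lacks: offering the union of two assortments reveals the *product* of two purchase indicators of the same customer.

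Several ingredients are borrowed. Exponential weights with least-squares estimates follows Dani et al. (2007) and Cesa-Bianchi and Lugosi (2012), with separate exploration periods as in Cesa-Bianchi et al. (2005). Lemma 2 combines barycentric spanners (Awerbuch and Kleinberg 2008) with a version of the outlier removal of Dunagan and Vempala (2004). Bounding a probability by the mean of a squared polynomial is classical in the moment problem (Akhiezer 1965). The variational bound in Section 5 resembles reduced-basis output bounds (Prud'homme et al. 2002). Our lower bounds adapt the hidden-optimum construction of Du et al. (2020).

## 3 Problem Formulation

### 3.1 Basic Model

Product $i\in[n]$ has price $p_i\in[0,1]$. Option $0$ is no purchase, with $p_0=0$. The feasible assortments are $\mathcal S=\{S\subseteq[n]:|S|\le K\}$, where $1\le K\le n$. The case $K=n$ has no capacity constraint.

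A *type* $g$ is a deterministic rule $c(S,g)\in S\cup\{0\}$. Every such rule is a decision tree that tests which products are offered. A type is *rank-based* if it picks the best element of $S\cup\{0\}$ under a strict order on $[n]\cup\{0\}$. Every random utility model without ties, including the mixed logit model, is a distribution over rank-based types. Write
$$y_{i,S}(g)=\mathbf 1\{c(S,g)=i\},\qquad r(S,g)=\sum_{i\in S}p_i\,y_{i,S}(g).$$

The firm knows a nonempty *list* $\mathcal F$ of rank-based types. The vector $a_{i,S}=(y_{i,S}(g))_{g\in\mathcal F}$ is the indicator of an index set. Define
$$d=\max_{0\le i\le n}\ \dim\operatorname{span}\{a_{i,S}:S\in\mathcal S\}.$$
Then $1\le d\le|\mathcal F|$. Also, $d$ is at most the number of index sets, counting those for no purchase. In the budget model of Li et al. (n.d., Example 1), for instance, $d\le n$.

### 3.2 Optimization Problem and Performance Metric

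In period $t$ a customer of type $g_t$ arrives. The firm offers $S_t\in\mathcal S$ and observes only $c_t=c(S_t,g_t)$. The type $g_t$ may depend arbitrarily on the past, but not on the firm's randomization in period $t$. It need not belong to $\mathcal F$. Define
$$C=\mathbb E\sum_{t=1}^T\mathbf 1\{g_t\notin\mathcal F\},\qquad 
\mathrm{Reg}(T)=\max_{S\in\mathcal S}\ \mathbb E\sum_{t=1}^T\big[r(S,g_t)-r(S_t,g_t)\big].$$
The firm knows $T$ but not $C$. For i.i.d. arrivals supported on $\mathcal F$, this is the regret of Li et al. (n.d.). We use $\tilde O$ to hide factors logarithmic in $n$, $d$ and $T$.

## 4 Second-Moment Method for an Incomplete List

### 4.1 Constructing Optimistic Scores

We use rationality through one identity. An option is best in a union of two sets that contain it exactly when it is best in each.

**LEMMA 1.** *If $g$ is rank-based and $i\in(X\cap X')\cup\{0\}$, then $y_{i,X}(g)\,y_{i,X'}(g)=y_{i,X\cup X'}(g)$.*

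The firm can therefore estimate the square of any linear combination of purchase indicators of one product, although each customer sees only one assortment.

**EXAMPLE 1.** Let $\mathcal F$ consist of the preference lists $(1,4)$ and $(2,4)$. On $\mathcal F$ we have $y_{4,\{2,4\}}=y_{4,\{3,4\}}-y_{4,\{1,4\}}$, so assortment $\{2,4\}$ can be evaluated without being offered. For the unlisted type $(3,4)$, the right side equals $-1$ and cancels a real sale. Its square is
$$y_{4,\{3,4\}}+y_{4,\{1,4\}}-2\,y_{4,\{1,3,4\}}.$$
This expression is still exact on $\mathcal F$, and it is nonnegative for every ranking.

After squaring, unlisted customers cannot make a good assortment look bad. They might still make bad assortments look good. The next lemma chooses the linear relations so that this does not happen on average. Put
$$L=\lceil\log_2(1+4d^2T)\rceil,\qquad B=4dL^2 .$$

**LEMMA 2.** *Let $(a_W)_{W\in\mathcal W}$ be a finite nonempty family of vectors whose span has dimension at most $d$. Let $\rho$ be nonnegative weights on $\mathcal W$ with total mass $|\rho|$. There are a probability distribution $q$ on $\mathcal W$ and a function $k:\mathcal W^2\to[-B,B]$ such that, for $X\sim q$:*

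*(a) $\mathbb E[k(W,X)\,a_X]=a_W$ for every $W$;*

*(b) $\sum_W\rho(W)\big(\mathbb E[k(W,X)\,y(X)]\big)^2\le\sum_W\rho(W)\,y(W)+|\rho|/T$ for every $y:\mathcal W\to\{0,1\}$;*

*(c) $\sum_W\rho(W)\,\nu(W)^2\le2B^2|\rho|$, where $\nu(W)=\mathbb E[k(W,X)^2]$.*

Part (a) makes the interpolation exact on listed types. Part (b) applies to every response pattern, listed or not, and its leading coefficient is one. Part (c) controls the variance.

### 4.2 SIEW Algorithm

We call the resulting policy Squared-Interpolation Exponential Weights (SIEW).

> **Algorithm 1** SIEW without a capacity constraint
>
> **Require:** $\gamma=\min\{1,\,nB^{2/3}T^{-1/3}\}$ and $\eta=\gamma^2/(nB)^2$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\rho_t(S)\propto\exp\big(\eta\sum_{t'<t}\hat U_{t'}(S)\big)$ on $\mathcal S$.
> 2. For each product $i$, apply Lemma 2 to $(a_{i,S})_{S\ni i}$ with weights $\rho_t$, obtaining $(q_i,k_i)$.
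> 3. With probability $1-\gamma$, offer $S_t\sim\rho_t$ and set $\hat U_t\equiv0$.
> 4. Otherwise, draw $i$ uniformly from $[n]$, draw $X,X'$ independently from $q_i$, and offer $X\cup X'$. Set $\hat U_t(S)=0$ for $S\not\ni i$, and for $S\ni i$ set
> $$\hat U_t(S)=\frac n\gamma\,p_i\,\mathbf 1\{c_t=i\}\,k_i(S,X)\,k_i(S,X').$$

### 4.3 Theoretical Performance

**THEOREM 1.** *Suppose there is no capacity constraint and all arriving types are rank-based. For every assortment $S$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^Tr(S_t,g_t)\ \ge\ \mathbb E\sum_{t=1}^Tr(S,g_t)\,\mathbf 1\{g_t\in\mathcal F\}-5n(BT)^{2/3}. \tag{1}$$
*In particular,*
$$\mathrm{Reg}(T)\le C+5n(BT)^{2/3}=C+\tilde O\big(n(dT)^{2/3}\big).$$

Inequality (1) contains no penalty for unlisted customers. Whatever their number and rankings, the firm asymptotically earns at least the optimal revenue of the market it has modeled. Lengthening the list affects only the sublinear term, and never the coefficient of $C$.

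The theorem also covers pricing on a finite grid for unit-demand buyers with a fixed tie-breaking order. Such a buyer ranks the (item, price) pairs, which can be treated as products.

### 4.4 Capacity Constraint

Under capacity $K$, the union of two feasible assortments may be infeasible. We instead write each assortment as the union of two overlapping halves and interpolate the halves.

Add $K$ dummy products of price zero, which every customer ranks below option $0$ and which are never displayed. Feasible assortments are then represented by $K$-subsets of $[n+K]$. Let $e\in\{1,2\}$ have the parity of $K$, and put $H=(K+e)/2$. An *anchor* is a pair $\omega=(i,J)$ with $J\subseteq[n+K]$, $|J|=e$ and $i\in J\cup\{0\}$. There are $N\le6n^2$ anchors. Two $H$-sets containing $J$ have a union of size at most $2H-e=K$.

For a $K$-set $S$ and an $H$-set $W$ with $J\subseteq W\subseteq S$, define
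$$\mu_S(\omega,W)=\binom KH^{-1}\times\begin{cases}\binom{H-1}{e-1}^{-1},&i\ne0,\\[2pt] \binom He^{-1},&i=0,\end{cases}$$
and let $\mu_S(\omega,W)=0$ otherwise. Let $\mathbb E_i$ denote the uniform average over ordered pairs $(W,W')$ of $H$-sets with $W\cup W'=S$ and $i\in J:=W\cap W'$. For variables $\phi_{\omega,W}$, consider the quadratic forms
$$Q(S)=\sum_{\omega,W}\mu_S(\omega,W)\,\phi_{\omega,W}^2,\qquad 
U(S)=\sum_{i\in S}p_i\,\mathbb E_i\big[\phi_{(i,J),W}\,\phi_{(i,J),W'}\big]+2Q(S). \tag{2}$$
Write $U(S)=\sum_\omega\sum_{W,W'}M^\omega_S(W,W')\,\phi_{\omega,W}\phi_{\omega,W'}$ with $M_S^\omega$ symmetric. The first term of $U$ reconstructs the revenue. The second is constant on listed types and keeps the score nonnegative on all others.

> **Algorithm 2** SIEW with capacity $K$
>
> **Require:** $\gamma=\min\{1,(384\,n^2K^2B^2\ln(2n)/T)^{1/3}\}$ and $\eta=\gamma^2/(64NKB^2)$.
>
> Run Algorithm 1 on the $K$-subsets of $[n+K]$, with Steps 2 and 4 replaced as follows.
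>
> 2′. For each anchor $\omega=(i,J)$, apply Lemma 2 to the vectors $a_{i,W}$ over $H$-sets $W\supseteq J$, with weights $\rho_\omega(W)=\sum_S\rho_t(S)\mu_S(\omega,W)$. Obtain $(q_\omega,k_\omega)$.
>
> 4′. Otherwise, draw $\omega=(i,J)$ uniformly, draw $X,X'$ independently from $q_\omega$, and offer $X\cup X'$. Set
> $$\hat U_t(S)=\frac N\gamma\,\mathbf 1\{c_t=i\}\sum_{W,W'}M^\omega_S(W,W')\,k_\omega(W,X)\,k_\omega(W',X').$$

**THEOREM 2.** *Suppose all arriving types are rank-based. Algorithm 2 never offers more than $K$ products, and*
$$\mathrm{Reg}(T)\le5C+30\,(nKBT)^{2/3}(\ln2n)^{1/3}=5C+\tilde O\big((nKdT)^{2/3}\big).$$

## 5 Certificate-based Method without a List

In this section there is no list and no capacity constraint. Types are i.i.d. from an unknown distribution over rankings. Let $v_{i,S}=\mathbb E\,y_{i,S}(g)$, and let $\varepsilon_m$ be the probability of falling outside the $m$ most frequent types.

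### 5.1 Certify-and-Halve Algorithm

Without a list, the firm does not know which linear relations hold. It can still use second moments to verify its own predictions.

Fix $m$, an accuracy $\delta\in(0,1)$ and a failure probability $\beta\in(0,1)$. Set
$$h=1+\ln n,\quad\Lambda=\frac{32h}\delta,\quad\tau=\frac{\delta}{192\Lambda n},\quad M=\Big\lceil\frac{2nm}\tau\Big\rceil,\quad\xi=\frac\tau{8nm}.$$
For $i\in S\cup\{0\}$, let $Z_{i,S}(g)$ count the options in $S\cup\{0\}$ that $g$ prefers to $i$. Put $u_{i,S}=1/(1+\Lambda Z_{i,S})$ and $\bar v_{i,S}=\mathbb E\,u_{i,S}\ge v_{i,S}$. As $i$ varies, $Z_{i,S}$ takes each of the values $0,\dots,|S|$ once. Hence the following sum is known to the firm:
$$\sum_{i\in S\cup\{0\}}\bar v_{i,S}=\sum_{z=0}^{|S|}\frac1{1+\Lambda z}\le1+\frac h\Lambda. \tag{3}$$

Given a collection $D$ of assortments, consider $\psi=\sum_Xw_X\,y_{i,X}$, summed over $X\in D$ with $i\in X\cup\{0\}$. Completing the square gives
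$$\Phi_{i,S}(w):=\mathbb E\big[2\psi-(1+\Lambda Z_{i,S})\psi^2\big]=\bar v_{i,S}-\mathbb E\big[(1+\Lambda Z_{i,S})(\psi-u_{i,S})^2\big]\le\bar v_{i,S}. \tag{4}$$
By Lemma 1, this lower bound can be evaluated without offering $S$:
$$\Phi_{i,S}(w)=2\sum_Xw_Xv_{i,X}-\sum_{X,X'}w_Xw_{X'}\Big[v_{i,X\cup X'}+\Lambda\sum_{j\in S}\big(v_{i,X\cup X'}-v_{i,X\cup X'\cup\{j\}}\big)\Big]. \tag{5}$$
If the lower bounds nearly add up to (3), they must all be nearly exact.

> **Algorithm 3** Certify and Halve
>
> Let $\mathcal A$ contain all assortments. Repeat at most $n+1$ times, while $\mathcal A\ne\emptyset$:
>
> 1. Let $D$ consist of $\lceil\log_2(2(n+1)/\beta)\rceil$ batches, each of $M$ independent uniform draws from $\mathcal A$.
> 2. Offer every $X\cup X'$ and $X\cup X'\cup\{j\}$, for $X,X'\in D$ and $j\in[n]$. Repeat each often enough that, by Hoeffding's inequality, all purchase frequencies are accurate to $\xi$ with probability at least $1-\beta/(2(n+1))$.
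> 3. Let $\hat\Phi$ be (5) evaluated at these frequencies. For $S\in\mathcal A$, set
> $$\hat v_{i,S}=\sup_w\big\{\hat\Phi_{i,S}(w)-4\Lambda n\xi(1+\|w\|_1^2)\big\},\qquad\Gamma(S)=\sum_{z=0}^{|S|}\frac1{1+\Lambda z}-\sum_{i\in S\cup\{0\}}\hat v_{i,S}.$$
> 4. Remove from $\mathcal A$ every $S$ with $\Gamma(S)\le\delta/2$, and record its estimates.

### 5.2 Theoretical Performance

**THEOREM 3.** *Suppose there is no capacity constraint, arrivals are i.i.d. and rank-based, and*
$$\varepsilon_m\le\frac{\delta^2}{6144\,n(1+\ln n)}.$$
*Algorithm 3 uses $\mathrm{poly}(n,m,1/\delta,\log(2/\beta))$ customers. With probability at least $1-\beta$, it records estimates for all $S\subseteq[n]$, and each satisfies $\sum_{i\in S\cup\{0\}}|\hat v_{i,S}-v_{i,S}|\le\delta$.*

Neither separation nor identifiability of the rankings is assumed. The threshold does not involve $m$. If the error were instead amplified to $\sqrt m\,\varepsilon_m$, increasing $m$ would not help for tails that decay more slowly than $m^{-1/2}$.

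**COROLLARY 1.** *Suppose there is no capacity constraint, arrivals are i.i.d. and rank-based, and $\varepsilon_m\le Am^{-a}$ for all $m$, for known $A\ge1$ and $a>0$. There is a policy that uses no list and has $\mathrm{Reg}(T)\le7nA\,T^{1-\theta}$, where $\theta>0$ depends only on $a$.*

## 6 Lower Bounds

We first show that the ranking assumption on unlisted customers cannot be dropped.

**THEOREM 4.** *For every $\varepsilon\in(0,1/100]$ and $T\ge2$, there are prices and a rank-based list $\mathcal F$, with no capacity constraint, $n=O(\varepsilon^{-3}\log(T/\varepsilon))$ and $|\mathcal F|=O(n^3/\varepsilon^2)$, such that the following holds. For every policy, some i.i.d. arrival distribution puts mass at most $\varepsilon$ on unlisted tree-based types and forces $\mathrm{Reg}(T)\ge T/15$.*

Fix a small $\varepsilon$ and let $T$ grow. On the same list, rank-based unlisted customers cause regret at most $\varepsilon T+o(T)$ by Theorem 1, whereas tree-based ones can cause regret $T/15$.

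Next we show that robustness is incompatible with the usual $\sqrt T$ rate.

**THEOREM 5.** *Fix $A\ge1$ and an integer $s\ge2$. For all large $T$, there are prices and a rank-based list, with no capacity constraint and $n,|\mathcal F|=O(T^{1/s})$, such that the following holds. For every policy, some i.i.d. distribution over rank-based types forces*
$$\mathrm{Reg}(T)\ge AC+\Omega(T^{2/3-1/s}).$$
*The implied constants depend only on $A$ and $s$.*

Since $s$ is arbitrary, no policy guarantees regret $O(C)+\mathrm{poly}(n,|\mathcal F|)\,T^{\theta}$ with $\theta<2/3$.

## 7 Concluding Remarks

For rank-based customers, the guarantees of non-parametric assortment learning survive an incomplete list of types. Unions of assortments reveal second moments, and these prevent errors in the list from being amplified.

Three questions remain open. We have not optimized the polynomial factors or the coefficients of $C$. Theorem 3 tolerates only a tail of order $\delta^2/(n\log n)$, and we do not know whether a tail of order $\delta$ can be tolerated with polynomially many customers. Finally, our policies enumerate assortments, as LPUCB does. Efficient implementations for lists with a tractable offline problem would be valuable.

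## References

Akhiezer, N. I. 1965. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd.

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6), 1661–1669.

Awerbuch, B., R. Kleinberg. 2008. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 97–114.

Cesa-Bianchi, N., G. Lugosi. 2012. Combinatorial bandits. *Journal of Computer and System Sciences*, 78(5), 1404–1422.

Cesa-Bianchi, N., G. Lugosi, G. Stoltz. 2005. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2152–2162.

Chen, X., A. Krishnamurthy, Y. Wang. 2024. Robust dynamic assortment optimization in the presence of outlier customers. *Operations Research*, 72(3), 999–1015.

Chen, Y.-C., V. V. Mišić. 2022. Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*, 68(10), 7090–7111.

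Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. 2024. Tight bounds for learning RUMs from small slates. *Advances in Neural Information Processing Systems*, 37.

Dani, V., T. P. Hayes, S. M. Kakade. 2007. The price of bandit information for online optimization. *Advances in Neural Information Processing Systems*, 20.

Di, Q., Q. Gu. 2026. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.

Du, S. S., S. M. Kakade, R. Wang, L. F. Yang. 2020. Is a good representation sufficient for sample efficient reinforcement learning? *International Conference on Learning Representations*.

Dunagan, J., S. Vempala. 2004. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 335–373.

Farias, V. F., S. Jagabathula, D. Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59(2), 305–322.

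Lattimore, T., C. Szepesvári, G. Weisz. 2020. Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*. arXiv:1911.07676.

Li, Y., H. Wei, L. Xie, C. Zheng, H. Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Liu, H., A. Tajdini, A. Wagenmaker, C.-Y. Wei. 2024. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. *Advances in Neural Information Processing Systems*, 37. arXiv:2410.07533.

Prud'homme, C., D. V. Rovas, K. Veroy, L. Machiels, Y. Maday, A. T. Patera, G. Turinici. 2002. Reliable real-time solution of parametrized partial differential equations: Reduced-basis output bound methods. *Journal of Fluids Engineering*, 124(1), 70–80.

Susan, F., N. Golrezaei, E. Emamjomeh-Zadeh, D. Kempe. 2024. Active learning for non-parametric choice models. arXiv:2208.03346.

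van Ryzin, G., G. Vulcano. 2015. A market discovery algorithm to estimate a general class of nonparametric choice models. *Management Science*, 61(2), 281–300.

## Appendix: Proofs

### A.1 Proof of Lemma 2

By scaling, assume $|\rho|=1$; if $\rho=0$, replace it with any distribution. If all $a_W$ vanish, take $k=0$. Otherwise, choose $\mathcal E\subseteq\mathcal W$ indexing a basis of the span with maximum volume, and use coordinates in this basis. By Cramer's rule, every coordinate of every $a_W$ lies in $[-1,1]$. Put $\alpha=1/(4d^2T)$.

*Step 1: Grouping.* Let $R_1=\mathcal W$. For $j=1,\dots,L$, as long as $\rho(R_j)>0$, let $\pi_j=\rho(\cdot\mid R_j)$. Choose $G_j\subseteq\operatorname{supp}\pi_j$ to minimize
$$\ln\det\Sigma(G)-2dL\,\pi_j(G),\qquad\text{where }\Sigma(G)=\alpha I+\sum_{W\in G}\pi_j(W)\,a_Wa_W^\top .$$
Set $\Sigma_j=\Sigma(G_j)$ and $R_{j+1}=R_j\setminus G_j$.

Every $\det\Sigma(G)$ lies between $\alpha^{|\mathcal E|}$ and $(1+\alpha)^{|\mathcal E|}$, the latter by Hadamard's inequality. Comparing $G_j$ with $\operatorname{supp}\pi_j$ gives
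$$2dL\,(1-\pi_j(G_j))\le d\ln(1+1/\alpha)\le dL.$$
Hence $\rho(R_{j+1})\le\rho(R_j)/2$. The set $R$ left after the last stage has $\rho(R)\le2^{-L}\le\alpha$.

For $W\in G_j$, put $\ell_W=a_W^\top\Sigma_j^{-1}a_W$. Comparing $G_j$ with $G_j\setminus\{W\}$ and using the matrix determinant lemma,
$$\pi_j(W)\ell_W\le-\ln\big(1-\pi_j(W)\ell_W\big)\le2dL\,\pi_j(W).$$
Thus $\ell_W\le2dL$.

*Step 2: Construction.* Let $q$ be the equal mixture of the uniform distribution on $\mathcal E$ and the average of the $\pi_j$. For each $j$,
$$q\ge\frac{\pi_j}{2L}+\frac{\mathbf 1_{\mathcal E}}{2d}. \tag{6}$$
Put $w_j=\pi_j\mathbf 1_{G_j}+\alpha\mathbf 1_{\mathcal E}$. Then $\Sigma_j=\sum_Xw_j(X)a_Xa_X^\top$ and $w_j\le2Lq$. For $W\in G_j$, define $k$ by
$$q(X)\,k(W,X)=w_j(X)\,a_W^\top\Sigma_j^{-1}a_X .$$
For $W\in R$, let $q(X)k(W,X)$ be the $X$-coordinate of $a_W$ if $X\in\mathcal E$, and zero otherwise. Set $k(W,X)=0$ where $q(X)=0$. Part (a) holds in both cases.

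*Step 3: Part (b).* Write $\phi(W)=\mathbb E[k(W,X)y(X)]$. On $G_j$, $\phi$ agrees with the orthogonal projection of $y$ in $L^2(w_j)$ onto the linear functions of $a_W$. A projection does not increase the norm, and $y^2=y$. Therefore
$$\sum_{W\in G_j}\pi_j(W)\phi(W)^2\le\sum_{W\in G_j}\pi_j(W)y(W)+d\alpha .$$
Multiply by $\rho(R_j)\le2^{1-j}$ and sum over $j$. On $R$ we have $|\phi|\le d$. The total excess is at most $2d\alpha+d^2\alpha\le1/T$.

*Step 4: Bounds on $k$.* Let $W\in G_j$. Since $\Sigma_j\succeq\alpha I$, the Cauchy–Schwarz inequality gives
$$q(X)\,|k(W,X)|\le2dL\,\pi_j(X)+\sqrt{2dL\alpha}\;\mathbf 1_{\mathcal E}(X).$$
By (6), $|k(W,X)|\le B$. Moreover,
$$\nu(W)\le2L\sum_Xw_j(X)\,(a_W^\top\Sigma_j^{-1}a_X)^2=2L\,\ell_W\le B .$$
For $W\in R$, we have $|k(W,X)|\le2d$ and $\nu(W)\le2d^2$. Hence $\sum_W\rho(W)\nu(W)^2\le B^2+4d^4\alpha\le2B^2$. ∎

### A.2 Proof of Theorem 1

Write $\langle\rho,f\rangle=\sum_S\rho(S)f(S)$. Suppose exponential weights runs over $P$ alternatives and $\eta|\hat U_t|\le1$. Applying $\exp(x)\le1+x+x^2$ to the total weight gives, for every $S$,
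$$\sum_t\big[\hat U_t(S)-\langle\rho_t,\hat U_t\rangle\big]\le\frac{\ln P}\eta+\eta\sum_t\langle\rho_t,\hat U_t^2\rangle. \tag{7}$$

If $\gamma=1$, then $n(BT)^{2/3}\ge T$ and the claim is trivial. Assume $\gamma<1$. Let $\mathbb E_t$ condition on the past and on $g_t$, and put
$$\phi_{i,S}=\mathbb E_{X\sim q_i}\big[k_i(S,X)\,y_{i,X}(g_t)\big].$$
Lemma 1 and the independence of $X$ and $X'$ give
$$U_t(S):=\mathbb E_t\hat U_t(S)=\sum_{i\in S}p_i\,\phi_{i,S}^2 .$$
If $g_t\in\mathcal F$, coordinate $g_t$ of Lemma 2(a) says that $\phi_{i,S}=y_{i,S}(g_t)$. For any other type, $U_t(S)\ge0$. Thus
$$U_t(S)\ge r(S,g_t)\,\mathbf 1\{g_t\in\mathcal F\}. \tag{8}$$
Apply Lemma 2(b) to each product, multiply by $p_i$, and sum:
$$\langle\rho_t,U_t\rangle\le\langle\rho_t,r(\cdot,g_t)\rangle+\frac nT\le\mathbb E_t\,r(S_t,g_t)+\gamma+\frac nT. \tag{9}$$
Finally, $\eta|\hat U_t|\le\eta nB^2/\gamma\le1$, and Lemma 2(c) gives
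$$\mathbb E_t\langle\rho_t,\hat U_t^2\rangle\le\frac n\gamma\sum_i\sum_{S\ni i}\rho_t(S)\,\nu_i(S)^2\le\frac{2n^2B^2}\gamma .$$
Take expectations in (7), with $\ln P\le n$, and use (8) and (9). The shortfall in (1) is at most
$$\frac{n^3B^2}{\gamma^2}+3\gamma T+n=4n(BT)^{2/3}+n\le5n(BT)^{2/3}.$$
The regret bound follows because $r\le1$. ∎

### A.3 Proof of Theorem 2

Again assume $\gamma<1$. The definition of $\mu_S$ gives, for every type $g$ and every anchor $\omega$,
$$\sum_{(i,J),W}\mu_S((i,J),W)\,y_{i,W}(g)=1,\qquad\sum_W\mu_S(\omega,W)\le1. \tag{10}$$
The first identity holds because each $H$-set has exactly one chosen option. The total mass of $\mu_S$ is $H+1\le2K$, so $\sum_\omega|\rho_\omega|\le2K$.

Under $\mathbb E_i$, symmetry makes $(W,J)$ uniform over the $\binom{K-1}{H-1}\binom{H-1}{e-1}$ pairs with $i\in J\subseteq W\subseteq S$. Each pair has probability
$$\frac KH\,\mu_S((i,J),W)\le2\mu_S((i,J),W),$$
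and the same holds for $(W',J)$. Since $|\phi\phi'|\le(\phi^2+\phi'^2)/2$, the first term of $U(S)$ in (2) has absolute value at most $2Q(S)$. Therefore, for all values of the variables,
$$0\le U(S)\le4Q(S),\qquad M^\omega_S\ge0,\qquad\sum_{W'}M_S^\omega(W,W')\le4\mu_S(\omega,W). \tag{11}$$

By Lemma 1, $U_t(S):=\mathbb E_t\hat U_t(S)$ equals $U(S)$ evaluated at
$$\phi_{\omega,W}=\mathbb E_{X\sim q_\omega}\big[k_\omega(W,X)\,y_{i,X}(g_t)\big].$$
If $g_t\in\mathcal F$, then $\phi_{\omega,W}=y_{i,W}(g_t)$. Lemma 1 and (10) then give $U_t(S)=r(S,g_t)+2$ for all $S$.

For any rank-based $g_t$, Lemma 2(b) and (10) give $\langle\rho_t,Q\rangle\le1+2K/T$. By (11), $U_t(S)-\langle\rho_t,U_t\rangle\ge-4-8K/T$. In both cases,
$$r(S,g_t)-\langle\rho_t,r(\cdot,g_t)\rangle\le U_t(S)-\langle\rho_t,U_t\rangle+5\cdot\mathbf 1\{g_t\notin\mathcal F\}+\frac{8K}T. \tag{12}$$

The entries of $M^\omega_S$ sum to at most $4$, so $\eta|\hat U_t|\le4\eta NB^2/\gamma\le1$. By Cauchy–Schwarz, independence and (11),
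$$\mathbb E_t\hat U_t(S)^2\le\frac{4N}\gamma\sum_{\omega,W,W'}M_S^\omega(W,W')\,\nu_\omega(W)\nu_\omega(W')\le\frac{16N}\gamma\sum_{\omega,W}\mu_S(\omega,W)\,\nu_\omega(W)^2 .$$
Lemma 2(c) now gives $\mathbb E_t\langle\rho_t,\hat U_t^2\rangle\le64NKB^2/\gamma$.

Combine (7) and (12), with $\ln P\le K\ln2n$, and add $\gamma T$ for the exploration periods:
$$\mathrm{Reg}(T)\le5C+8K+2\gamma T+\frac{384\,n^2K^2B^2\ln2n}{\gamma^2}=5C+8K+3\gamma T .$$
The stated bound follows from $3\cdot384^{1/3}<22$ and $K\le(nKBT)^{2/3}(\ln 2n)^{1/3}$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

The hypothesis says that $\varepsilon_m\le\tau$. Each round offers at most $(n+1)|D|^2$ assortments, each $O(\xi^{-2}\log(n|D|/\beta))$ times. This gives the sample bound.

*Step 1: Recorded estimates are accurate.* With probability at least $1-\beta/2$, all frequencies in all rounds are accurate to $\xi$. On this event, (5) gives
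$$|\hat\Phi_{i,S}(w)-\Phi_{i,S}(w)|\le\xi\big(2\|w\|_1+(1+2\Lambda n)\|w\|_1^2\big)\le4\Lambda n\xi\,(1+\|w\|_1^2).$$
Hence $\hat v_{i,S}\le\bar v_{i,S}$ by (4). By (3), every recorded assortment has error at most $\Gamma(S)+h/\Lambda\le\delta$.

*Step 2: Good coefficients exist.* Fix a round and one batch $X_1,\dots,X_M$. Let $S$ be an independent uniform draw from $\mathcal A$. For the analysis only, let $\mathcal F$ be the $m$ most frequent types, and define $a_{i,S}$ from it. Put
$$\Sigma_i=\mathbb E_S[a_{i,S}a_{i,S}^\top],\qquad k_i(S,X)=a_{i,S}^\top\Sigma_i^{+}a_{i,X},$$
where $\Sigma_i^+$ is the pseudoinverse. For independent uniform $S$ and $X$, we have $\mathbb E\,k_i(S,X)^2=\operatorname{rank}\Sigma_i\le m$.

Let $w^{i,S}$ give weight $k_i(S,X_l)/M$ to $X_l$, and let $\psi_{i,S}$ be the resulting function. These weights vanish when $i\notin X_l\cup\{0\}$, so they are admissible. By Jensen's inequality, $\mathbb E\|w^{i,S}\|_1^2\le m$.

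Fix a type $g$. Averaged over the batch, $S\mapsto\psi_{i,S}(g)$ is the orthogonal projection of $S\mapsto y_{i,S}(g)$, in $L^2$ of the uniform distribution on $\mathcal A$, onto the span of the corresponding functions of the types in $\mathcal F$. The residual is zero if $g\in\mathcal F$. Otherwise its squared norm is at most $\mathbb E_S\,y_{i,S}(g)$, and these bounds sum to one over $i$. Sampling the batch adds variance at most $m/M$ for each $i$. Averaging also over $g$,
$$\mathbb E\sum_{i\in S\cup\{0\}}\big(\psi_{i,S}(g)-y_{i,S}(g)\big)^2\le\varepsilon_m+\frac{(n+1)m}M\le2\tau. \tag{13}$$

*Step 3: The active set halves.* Define
$$\Gamma^*(S)=\sum_{i\in S\cup\{0\}}\Big[\bar v_{i,S}-\Phi_{i,S}(w^{i,S})+8\Lambda n\xi\,(1+\|w^{i,S}\|_1^2)\Big]\ge0 .$$
On the event of Step 1, $\Gamma(S)\le\Gamma^*(S)$. Dropping subscripts, we have pointwise
$$(1+\Lambda Z)(\psi-u)^2\le4\Lambda n\,(\psi-y)^2+2u\,\mathbf 1\{Z\ge1\}.$$
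Using (3), (4) and (13),
$$\mathbb E\,\Gamma^*(S)\le\frac{2h}\Lambda+8\Lambda n\tau+8\Lambda n\xi(n+1)(m+1)\le\frac\delta{16}+12\Lambda n\tau=\frac\delta8 .$$
By Markov's inequality, the expected fraction of $\mathcal A$ with $\Gamma^*>\delta/2$ is at most $1/4$. This fraction is therefore at most $1/2$ with probability at least $1/2$.

Some batch has this property except with probability $\beta/(2(n+1))$. So with probability at least $1-\beta$, Step 1 applies and every round removes at least half of $\mathcal A$. After $n+1$ rounds, $\mathcal A$ is empty. ∎

For Corollary 1, take $m=\lceil(A/\tau)^{1/a}\rceil$ and $\beta=\delta$. Algorithm 3 then uses at most $(2nA/\delta)^{b}$ customers, for some $b$ depending only on $a$. Afterwards, offer an assortment with the highest estimated revenue. The regret is at most $(2nA/\delta)^b+3\delta T$. Choose $\delta=2nA\,T^{-1/(b+1)}$ and $\theta=1/(b+1)$. If this $\delta$ is at least one, the claimed bound is trivial. ∎

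### A.5 Proof of Theorem 4

Both lower bounds use the following market. There are $s$ groups of $b$ *regular* products, each priced $1/2$, and one *premium* product priced $1$. Thus $n=sb+1$. Each group has a *loyal* type, who buys the lowest-numbered offered product of that group and otherwise leaves. For a set $Y$ of regular products, the *searcher* $g_Y$ ranks the members of $Y$ in numerical order, then the premium product, then option $0$. A *transversal* $V$ contains one product from each group.

Put $\zeta=\varepsilon/2$ and $b=\lceil1/\zeta\rceil$. Choose $s=O(\zeta^{-2}\log(T/\zeta))$, with $s\ge2$, such that $n\exp(-2\zeta^2s)\le1/(2T)$.

*Step 1: The list.* Let $Y$ contain each regular product independently with probability $1/s$. Let $P_V(\cdot\mid S)$ be the choice distribution of $g_Y$ conditioned on $Y\cap V=\emptyset$. This event has probability $(1-1/s)^s\ge1/4$.

Sample $O(n^3/\zeta^2)$ independent copies of $Y$. By Hoeffding's inequality and a union bound, some sample has frequencies accurate to $\zeta/(8(n+1))$ for all $2^{O(n)}$ events of the forms $\{Y\cap V=\emptyset\}$ and $\{Y\cap V=\emptyset,\ c(S,g_Y)=i\}$. Fix such a sample. Let $\hat P_V$ be the choice distribution of a uniformly chosen sampled searcher avoiding $V$. Then
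$$|\hat P_V(i\mid S)-P_V(i\mid S)|\le\frac\zeta{n+1}\qquad\text{for all }V,S,i .$$
The list consists of the sampled searchers and the loyal types.

*Step 2: Most transversals look alike.* Call $S$ *aligned* with $V$ if, for some $l$, more than $\zeta(s+l)$ of its first $l$ regular products lie in $V$. For uniform $V$, this count is a sum of $s$ independent indicators, with total mean at most $\zeta l$. By Hoeffding's inequality, a fixed $S$ is aligned with probability at most $1/(2T)$.

Put $\vartheta=(1-1/s)^{1-\zeta}$. Let $P_*$ be the choice distribution of a searcher whose set omits each regular product independently with probability $\vartheta$. Suppose $S$ is not aligned with $V$. Under $P_V$, the first $l$ regular products of $S$ are all skipped with probability at most
$$(1-1/s)^{l-\zeta(s+l)}\le4^\zeta\vartheta^{\,l}.$$
Also $1-\vartheta\ge(1-\zeta)/s$. Hence, outcome by outcome,
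$$P_V(\cdot\mid S)\le\frac{4^\zeta}{1-\zeta}P_*(\cdot\mid S)\le(1+3\zeta)P_*(\cdot\mid S).$$
It follows that $\hat P_V(\cdot\mid S)\le(1+4\zeta)\bar P(\cdot\mid S)$, where
$$\bar P(\cdot\mid S)=\frac{(1+3\zeta)P_*(\cdot\mid S)+\zeta\,\mathrm{Unif}(S\cup\{0\})}{1+4\zeta}$$
does not depend on $V$.

*Step 3: The population.* Draw a choice rule by sampling its answer independently for each $S$. If $S$ is not aligned with $V$, use the distribution $[(1+4\zeta)\bar P-\hat P_V]/(4\zeta)$. If $S$ is aligned, answer $0$. This defines a distribution over decision trees.

Give each loyal type mass $1/(2s)$. Give the sampled searchers avoiding $V$ total mass $1/(2+8\zeta)$, uniformly. Give the trees the remaining mass, which is at most $\varepsilon$. On every unaligned $S$, the non-loyal half of the population chooses exactly according to $\bar P(\cdot\mid S)$.

*Step 4: Regret.* An unaligned assortment with $xs$ regular products earns at most
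$$\tfrac14\big[\min(x,1)+1+\exp(-(1-\zeta)x)+\zeta\big]<0.6,$$
since the bracket is largest at $x=1$ and $\zeta\le0.005$. Offering $V$ with the premium product earns at least $\frac14+\frac1{2+8\zeta}>0.74$.

Draw $V$ uniformly. Until its first aligned offer, the policy receives responses whose law does not depend on $V$. Couple it with a run that always receives such responses. In that run the offers are independent of $V$, so with probability at least $1/2$ none of the $T$ offers is aligned. The regret averaged over $V$ is therefore at least $0.07\,T\ge T/15$. ∎

### A.6 Proof of Theorem 5

Use the market of Section A.5 with $b=\lceil T^{1/s}\rceil$. Put
$$w=2^{-s}/64,\qquad\zeta=8w/(As),\qquad\Delta=T^{-1/3},$$
and take $T$ large enough that $\Delta\le w$.

*Step 1: The list.* By Hoeffding's inequality, there are vectors $z_1,\dots,z_b\in\{\pm1\}^{m}$, with $m=O(\zeta^{-2}\log b)$, such that $\chi_{jj'}=\langle z_j,z_{j'}\rangle/m$ satisfies $|\chi_{jj'}|\le\zeta$ for $j\ne j'$.

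Within a group, encode a searcher's set by $x\in\{\pm1\}^b$, where $x_j=-1$ means $j\in Y$. Call $x$ a *codeword* if $x=\pm(z_j(l))_{j\le b}$ for some $l\in[m]$. The list contains:

- the loyal types;
- all searchers that have a codeword in every group;
- $n+1$ *simple* types, one that never buys and, for each product, one that buys only that product.

Its size is at most $s+(2m)^s+n+1=O(T^{1/s})$.

*Step 2: The base population.* Let $P_0$ draw $l$ and the sign uniformly and independently in every group. Call an assortment *standard* if it consists of a transversal and the premium product.

First consider a population that is half loyal, split equally, and half $P_0$. An assortment that meets $f$ groups earns at most $\frac14(f/s+1+\pi)$, where $\pi$ is the probability that a searcher buys the premium product. A standard assortment earns exactly $\frac14(2+2^{-s})$.

If $f<s$, then $f/s+\pi\le f/s+2^{-f}\le1$, by convexity in $f$. If $f=s$ and the assortment is not standard, then it lacks the premium product or has two products in some group. In either case $\pi\le2^{-s}(1+\zeta)/2\le\frac34\,2^{-s}$. So every nonstandard assortment loses at least $4w$.

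Obtain $\lambda_0$ by moving mass $w$ from $P_0$ to the simple types, equally. Under $\lambda_0$, all standard assortments earn the same revenue $R_0$, all others earn at most $R_0-2w$, and $C=0$.

*Step 3: The alternatives.* For a transversal $V$, define a searcher distribution $P_V$ as follows. Draw one sign per group, uniformly subject to the product of the signs being $+1$. Then treat the groups independently. In a group with sign $\sigma$, whose member of $V$ is $j^*$:

- with probability $1/(1+\zeta)$, draw $l$ uniformly and set $x_j=\sigma z_{j^*}(l)z_j(l)$ for all $j$;
- otherwise set $x_{j^*}=\sigma$, and draw the other $x_j$ independently with means $-\sigma\chi_{j^*j}/\zeta$.

In both cases $x_{j^*}=\sigma$. Given the signs, every other $x_j$ has mean zero. All these types are rank-based, and they are unlisted with probability at most $s\zeta$.

Obtain $\lambda_V$ from $\lambda_0$ by moving mass $\Delta$ from $P_0$ to $P_V$. Under $\lambda_V$, we have $AC\le As\zeta\Delta T=8w\Delta T$.

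Any proper subset of the signs is independent and uniform. So on every transversal other than $V$, the coordinates of $x$ are independent and uniform under both $P_V$ and $P_0$. The corresponding standard assortments have identical choice distributions under $\lambda_V$ and $\lambda_0$.

On the standard assortment $S_V$ containing $V$, a $P_V$-searcher buys the premium product with probability $2^{1-s}$ instead of $2^{-s}$. Thus under $\lambda_V$, $S_V$ earns $R_0+32w\Delta$, and every other assortment earns at most $R_0$.

*Step 4: Information.* On any assortment, the two choice distributions have squared Euclidean distance at most $2\Delta^2$. The simple types give every outcome probability at least $w/(n+1)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, one offer contributes at most $2\Delta^2(n+1)/w$.

Fix a policy, and let $N_0$ be its expected number of nonstandard offers under $\lambda_0$. Since $b^s\ge T$, some $S_V$ is offered at most once in expectation under $\lambda_0$. By the chain rule, the divergence from the law of the history under $\lambda_0$ to its law under $\lambda_V$ is at most $2\Delta^2(n+1)(N_0+1)/w$.

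If this quantity exceeds $1/8$, then $N_0=\Omega(T^{2/3}/n)$. Under $\lambda_0$, where $C=0$, the regret is then at least $2wN_0=\Omega(T^{2/3-1/s})$.

Otherwise, Pinsker's inequality bounds the total variation distance by $1/4$. Under $\lambda_V$, the policy then offers $S_V$ at most $1+T/4\le T/2$ times in expectation. Its regret is at least $16w\Delta T\ge AC+8wT^{2/3}$. ∎
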